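# On the Cost of the Gibbs Relaxation for Transfer Learning: An Equivalence with Triangle Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning algorithm may reveal little about its source data, little about its target data, and arbitrarily much about the two together. Wu, Manton, Aickelin and Zhu propose regularizing the empirical risk by the individual-sample informations, and then relax this penalty to the joint information to obtain the Gibbs algorithm. We ask whether the relaxation can be undone to any prescribed accuracy. We show that every algorithm can be imitated, to arbitrary accuracy, by one whose joint information is at most a constant times the sum of the original individual informations. The constant depends only on the accuracy. Our bound on it is a tower of exponentials, and we identify the obstacle to improving it. With one source and one target, the optimal constant has an elementary bound if and only if the triangle removal lemma does. The same holds for the factor by which the Gibbs algorithm must be cooled. For χ²-information the equivalence is polynomial, which gives an unconditional superpolynomial lower bound.

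## I. Introduction

Information-theoretic generalization bounds charge an algorithm for what its output $W$ reveals about the training data. The charge can be made once for the whole dataset [2], [3], or separately for each sample [4]. For independent samples, the chain rule gives

$$\sum_{i=1}^n I(W;Z_i)\le I(W;Z_1,\dots,Z_n). \tag{1}$$

The transfer learning analysis of Wu et al. [1] uses both sides of (1). Its main bounds involve the terms $I(W;Z_i)$. Its treatment of noisy gradient descent charges the source sample $S$ and the target sample $S'$ separately, through $I(W;S)$ and $I(W;S')$. In [1, Sec. IV-B], the authors regularize the empirical risk by the left side of (1), replace it by the right side, and arrive at the Gibbs algorithm. They do not examine what the replacement costs.

For a fixed algorithm, (1) has no converse. In an optimization problem, however, we may change the algorithm, and the expected empirical and population risks depend only on the laws of the pairs $(W,Z_i)$. This suggests the following question. *Can these pair laws always be reproduced, as accurately as we wish, by an algorithm whose joint information is comparable to the left side of (1)?*

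Our contributions are as follows.

1. We prove that the answer is yes. The constant is independent of the sample size, the distributions and the hypothesis space (Theorem 1).
2. For two domains, we bound the optimal constant from above and below by the function in the triangle removal lemma (Theorem 2).
3. We show that cooling the Gibbs algorithm by a universal factor recovers the value of the unrelaxed problem, up to an arbitrarily small fraction of the usual $O(k/n)$ term. Triangle removal also governs this factor (Corollary 2 and Theorem 3).
4. We give two unconditional separations. The cost is superpolynomial for χ²-information (Theorem 4), and no constant preserves a fixed fraction of the generalization error itself (Proposition 1).

Section II reviews related work and Section III states the main results. Section IV applies them to generalization bounds and the Gibbs algorithm. Section V treats the χ²-divergence, Section VI gives an example, and Section VII concludes. The longer proofs are in the appendices.

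## II. Literature Review

### A. Joint and individual-sample information

Russo and Zou [2] and Xu and Raginsky [3] bound the expected generalization error by mutual information, and [3] derives the Gibbs algorithm from the corresponding regularized problem. Bu et al. [4] introduce the individual-sample bound, which can be finite when the joint information is infinite. Comparisons among such bounds appear in [5], [6], where the algorithm is held fixed. Harutyunyan et al. [7] show that individual-sample information cannot control the second moment of the generalization error. We therefore aim to preserve pair laws only.

### B. Surrogate algorithms

Analyzing a simpler algorithm in place of the given one is an established technique. Examples include denoised predictors [9], perturbed iterates [10] and lossy compression of the hypothesis [11]. Among works on learning, the closest to our question is that of Masiha et al. [8]. They express the best bound under a joint information constraint as a rate-distortion function. They also observe that the slack in its single-letter version depends on which pair laws can occur together. We study how much joint information is needed to realize pair laws that do occur together.

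### C. Removal lemmas and comparisons

Ruzsa and Szemerédi [12] proved that a graph with few triangles can be made triangle-free by deleting few edges. The best published bounds known to us are far apart. Behrend's construction [13] gives a quasipolynomial lower bound, and Fox [14] gives a tower-type upper bound.

Our proof of Theorem 1 borrows three ideas. Comparing information at two widely separated scales comes from Tao's entropy form of the regularity lemma [15]. Regularizing by revealing random observations is the pinning technique of [16], [17]. The sequential coupling is Marton's [18]. The approximate independence of shuffled samples is studied, in a much stronger sense, by Han and Niles-Weed [19]. We need only a weak version, which we prove directly.

Removal lemmas concern a fixed pattern, and their constants depend on its size. Theorem 1 is uniform in $n$ and linear in the information. The step that makes this possible is to mix independent copies of the whole dataset by shuffling each coordinate separately. To our knowledge, neither this theorem nor the connection between (1) and triangle removal has appeared before.

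## III. Problem Formulation and Main Results

Let $Z=(Z_1,\dots,Z_n)$ have independent coordinates. All spaces are standard Borel, logarithms are natural, and $c,C$ denote positive absolute constants. An algorithm is a kernel $P_{W|Z}$.

In the setting of [1], the first $\beta n$ samples follow the target law $\mu'$ and the others follow the source law $\mu$. We assume no relation between these laws. For a loss $\ell$ with values in $[0,1]$, put

$$\hat L_\alpha(w)=\sum_i a_i\ell(w,Z_i),\qquad \operatorname{gen}(W)=\mathbb E\big[L_{\mu'}(W)-\hat L_\alpha(W)\big],$$

where $L_{\mu'}$ is the target risk. The weight $a_i$ is $\alpha/(\beta n)$ on target samples and $(1-\alpha)/((1-\beta)n)$ on source samples. We write

$$v=\sum_i a_i^2=\frac{\alpha^2}{\beta n}+\frac{(1-\alpha)^2}{(1-\beta)n}.$$

### A. Imitating an algorithm

For algorithms $W$ and $\tilde W$ on the same data, define

$$J=\sum_{i=1}^n I(W;Z_i),\qquad \Delta_i=\mathrm{TV}\big(P_{WZ_i},P_{\tilde WZ_i}\big).$$

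**Definition 1.** The algorithm $\tilde W$ is an *ε-surrogate* of $W$ if $\sum_i\Delta_i^2\le\varepsilon J$.

By Pinsker's inequality, drawing $\tilde W\sim P_W$ without looking at the data gives a $\frac12$-surrogate. The case of interest is small ε. Exact imitation can be infinitely expensive.

**Example 1 (Gaussian mean).** Let $W=\bar Z$ be the mean of $n\ge2$ i.i.d. Gaussian samples. Then $J=\frac n2\log\frac n{n-1}\le\log2$. The quantity $\mathbb E(\tilde W-\bar Z)^2$ is determined by the pair laws. Hence any $0$-surrogate equals $\bar Z$ almost surely and has infinite joint information.

### B. Upper bound on the joint information

Let $\operatorname{tow}(h)$ denote a tower of twos of height $\lceil h\rceil$.

**Theorem 1 (Converse to the chain rule).** *For every $\varepsilon\in(0,1]$ there is a number $T(\varepsilon)\le\operatorname{tow}(C/\varepsilon)$ with the following property. For every $n$, all independent $Z_1,\dots,Z_n$, and every algorithm $W$ with $J<\infty$, there is an ε-surrogate $\tilde W$ such that*

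$$P_{\tilde W}=P_W\qquad\text{and}\qquad I(\tilde W;Z)\le T(\varepsilon)\sum_{i=1}^n I(W;Z_i).$$

The proof is in Appendix A. It compares two $n\times M$ arrays. The first consists of synthetic samples drawn from the laws $P_{Z_i|W}$, so it carries limited information about $W$. The second consists of $M$ copies of the dataset, with each row shuffled. After suitable conditioning, both are close to the same array of independent entries. Coupling them attaches a hypothesis to a dataset.

**Remark 1.** The surrogate does not depend on the loss or on α. It does depend on the data distribution, as do the regularized problems of Section IV-B.

### C. Two domains and triangle removal

Let $T_n(\varepsilon)$ be the infimum of all $T$ such that every algorithm on $n$ independent inputs, with finite alphabets, has an ε-surrogate with $I(\tilde W;Z)\le TJ$. Adding constant inputs and applying Theorem 1 gives

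$$T_2(\varepsilon)\le T_3(\varepsilon)\le\dots\le\operatorname{tow}(C/\varepsilon).$$

An input may be an entire dataset. Thus $T_2$ is the cost of passing from $I(W;S)+I(W;S')$ to the joint information about both domains.

For $0<\rho\le1$, consider the tripartite graphs with three parts of a common size $N$ that need at least $\rho N^2$ edge deletions to become triangle-free. Let $\delta(\rho)$ be the infimum, over these graphs and all $N$, of the number of triangles divided by $N^3$. This function is nondecreasing. The triangle removal lemma states that $\delta(\rho)>0$, and [12]–[14] give, for small ρ,

$$\rho^{-c\log(1/\rho)}\le 1/\delta(\rho)\le\operatorname{tow}\big(C\log(1/\rho)\big). \tag{2}$$

**Theorem 2 (Equivalence with triangle removal).** *For all sufficiently small ε,*

$$\frac{\sqrt\varepsilon}{2}\log\frac1{\delta(\varepsilon^{1/3})}-\frac12\ \le\ T_2(\varepsilon)\ \le\ \frac C\varepsilon\log\frac1{\delta(e^{-C/\varepsilon})}.$$

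The lower bound is proved in Appendix B and the upper bound in Appendix C.

**Remark 2.** Call a function of ε *elementary* if it is bounded by a fixed number of iterated exponentials of $1/\varepsilon$. By Theorem 2, $T_2$ is elementary if and only if $1/\delta$ is. A polynomial constant in Theorem 1 would improve the upper bound in (2) to $\exp(\rho^{-O(1)})$. Since Appendices A and B do not use the removal lemma, together they also prove it, with a weaker bound than Fox's.

## IV. Applications and Extensions

### A. From joint bounds to individual-sample bounds

For any ε-surrogate, the Cauchy–Schwarz inequality gives

$$\big|\mathbb E\hat L_\alpha(\tilde W)-\mathbb E\hat L_\alpha(W)\big|\le\sum_i a_i\Delta_i\le\sqrt{\varepsilon vJ}. \tag{3}$$

The surrogate of Theorem 1 also has exactly the same expected target risk as $W$. This yields the following statement.

**Corollary 1.** *Fix a transfer learning problem. Suppose that $\operatorname{gen}(W)\le\Phi(I(W;Z))$ for every algorithm, where Φ is nondecreasing. Then every algorithm with $J<\infty$ satisfies*

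$$\operatorname{gen}(W)\le\Phi\big(T(\varepsilon)J\big)+\sqrt{\varepsilon vJ}.$$

In particular, Φ may be the optimal rate-distortion bound of [8].

### B. The Gibbs algorithm

The two problems in [1, Sec. IV-B] have the values

$$F_{\rm ind}(k)=\inf_{P_{W|Z}}\Big\{\mathbb E\hat L_\alpha(W)+\frac1k\sum_iI(W;Z_i)\Big\},$$

$$F_{\rm G}(k)=\inf_{P_{W|Z}}\Big\{\mathbb E\hat L_\alpha(W)+\frac1kI(W;Z)\Big\}.$$

The second infimum may be restricted to Gibbs algorithms $P(dw|z)\propto e^{-k\hat L_\alpha(w)}Q(dw)$, with the prior $Q$ optimized. By (1), $F_{\rm ind}(k)\le F_{\rm G}(k)$.

**Corollary 2 (Undoing the relaxation).** *Let $K=2T(\varepsilon)$. For every transfer learning problem and every $k>0$,*

$$F_{\rm G}(Kk)\le F_{\rm ind}(k)+\frac{\varepsilon kv}{2}. \tag{4}$$

*Proof.* Take any $W$ with $J<\infty$ and its surrogate from Theorem 1. The right side of (3) is at most $J/(2k)+\varepsilon kv/2$, and $I(\tilde W;Z)/(Kk)\le J/(2k)$. Add the two bounds and take the infimum over $W$. ∎

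The generalization bound for the Gibbs algorithm at inverse temperature $k$ contains the term $kv/4$ [1, Cor. 4]. The error in (4) is $2\varepsilon$ times this term.

Corollary 2 concerns one loss at a time, so one might hope that a much smaller $K$ suffices. Let $K_2(\varepsilon)$ be the infimum of all $K$ for which (4) holds for every $k$ and every finite problem with $n=2$ and $\alpha=\beta=\frac12$.

**Theorem 3 (The necessary cooling).** *For all sufficiently small ε,*

$$\sqrt\varepsilon\,\log\frac1{\delta(\varepsilon^{1/3})}-1\le K_2(\varepsilon)\le2T_2(\varepsilon).$$

*Hence $K_2$ is elementary if and only if $1/\delta$ is.*

The proof is in Appendix B. The hard algorithm constructed there is an exact empirical risk minimizer, with randomized tie-breaking.

## V. Bounding with the χ²-Divergence

As in [1, Sec. V], dependence can be measured by other divergences. Write $\chi^2(A;B)=\chi^2(P_{AB}\|P_A\otimes P_B)$. For this quantity, the exponential gap between the arguments of δ in Theorem 2 disappears.

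Consider finite-alphabet algorithms on two independent inputs with $\chi^2(W;Z_i)\le1/\varepsilon$ for $i=1,2$. Let $\Gamma(\varepsilon)$ be the infimum of all Γ such that each of them admits an algorithm $\tilde W$ with

$$\Delta_1+\Delta_2\le\varepsilon,\qquad 1+\chi^2(\tilde W;Z_1,Z_2)\le\Gamma.$$

**Theorem 4 (Polynomial equivalence).** *For $0<\varepsilon\le1/144$,*

$$\frac{\varepsilon^3}{\delta(144\varepsilon)}\le\Gamma(\varepsilon)\le\frac1{\delta(10^{-5}\varepsilon^5)}.$$

*In particular, $\Gamma(\varepsilon)$ is finite, and it is at least $\varepsilon^{-c\log(1/\varepsilon)}$ for small ε.*

The two inequalities are proved in Appendices B and C. The last assertion follows from (2).

## VI. An Example

The error in (3) is a small fraction of $\sqrt{vJ}$, which is the scale of the individual-sample bound. One could instead ask to retain a fixed fraction of the actual generalization error. This is impossible, even without domain shift.

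**Proposition 1.** *For all $n\ge2$, $T>0$ and $\gamma>0$, there is a problem with $\mu=\mu'$, equal weights and a $\{0,1\}$-valued loss, together with an algorithm $W$, such that:*

- *$J<\infty$ and $\operatorname{gen}(W)\ge1-\gamma$;*
- *every algorithm with $I(\tilde W;Z)\le TJ$ has $\operatorname{gen}(\tilde W)\le1/n+\gamma$.*

The construction, given in Appendix D, places a high-dimensional version of Example 1 on every pair of samples. It uses the parallelogram identity in the same way as Behrend's construction [13].

## VII. Concluding Remarks

Individual-sample information controls joint information once the algorithm may be changed slightly, and the constant depends only on the accuracy. We have not determined how fast this constant grows. For two domains, deciding whether it is elementary is the corresponding question for triangle removal. For three or more domains, we have the same lower bound and a tower-type upper bound. We do not know whether $\sup_nT_n$ has an elementary bound in terms of δ, or whether many sources are strictly harder than one.

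## Appendix A. Proof of Theorem 1

Let $\psi(g)=g\log g-g+1$, so that $D(q\|\nu)=\int\psi(dq/d\nu)\,d\nu$. For $A>0$ and $G=e^{A+1}$,

$$\psi(g)\ge\frac{(g-1)^2}{2G}\quad(0\le g\le G),\qquad \psi(g)\ge Ag\quad(g>G). \tag{5}$$

The first inequality follows from $\psi''\ge1/G$ on $(0,G]$, and the second is immediate.

**Lemma 1.** *Let $q_1,\dots,q_m$ be i.i.d. random probability measures with mean ν, and let $\kappa=\mathbb E D(q_1\|\nu)<\infty$. Then*

$$\mathbb E\,\mathrm{TV}\Big(\frac1m\sum_lq_l,\ \nu\Big)\le\sqrt\kappa\Big(\frac1{\sqrt A}+\sqrt{\frac G{2m}}\Big).$$

*Proof.* Let $g_l=dq_l/d\nu$. Split $g_l-1=\xi_l+\zeta_l$ into its restrictions to $\{g_l\le G\}$ and $\{g_l>G\}$. At ν-almost every point, $\mathbb E\xi_l+\mathbb E\zeta_l=0$. Centering the two parts separately gives

$$\mathbb E\Big|\frac1m\sum_l g_l-1\Big|\le\sqrt{\mathbb E\xi_1^2/m}+2\,\mathbb E\zeta_1.$$

Integrate against ν and use (5) and Jensen's inequality. The expected total variation is at most $\sqrt{G\kappa/(2m)}+\kappa/A$. This proves the claim if $\kappa\le A$. Otherwise the claimed bound exceeds one. ∎

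**Lemma 2 (Sequential coupling [18]).** *Let $V_1,\dots,V_N$ be random variables, and let $\mathcal F_l$ be σ-fields containing $\sigma(V_1,\dots,V_{l-1})$. For any laws $\lambda_l$, there is a coupling of $V$ with $X\sim\bigotimes_l\lambda_l$ such that, for every $l$,*

$$\mathbb P(V_l\ne X_l)\le\mathbb E\,\mathrm{TV}(P_{V_l|\mathcal F_l},\lambda_l).$$

*Proof.* Successively draw $(V_l,X_l)$ from the standard maximal coupling of $P_{V_l|V_1,\dots,V_{l-1}}$ and $\lambda_l$. Both sequences have the required laws. By convexity, conditioning on the larger σ-field $\mathcal F_l$ can only increase the expected total variation. ∎

This coupling is given by an explicit formula. It therefore depends measurably on any variable on which we condition.

**Step 1: Choosing the scale.** Given $(W,Z)$, draw independent replicas $R_{ij}\sim P_{Z_i|W}$ for $i\le n$ and $j\ge1$. Let $U_t$ consist of the first $t$ columns of this array. The replicas are conditionally independent given $W$, so

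$$I(W;U_t)\le tJ. \tag{6}$$

Since $Z-W-U_t$ is a Markov chain, $e(t)=\sum_iI(Z_i;U_t)$ is nondecreasing with values in $[0,J]$. Define $t_0=1$ and

$$A_s=\frac{16t_s}{\varepsilon},\qquad M_s=\lceil2A_se^{A_s+1}\rceil,\qquad t_{s+1}=t_s+M_s.$$

Put $T(\varepsilon)=t_{\lceil2/\varepsilon\rceil}$. Because $A_s\ge16/\varepsilon\ge16$, we have $A_{s+1}\le A_s(1+M_s)\le e^{2A_s}$. Hence $T(\varepsilon)\le\operatorname{tow}(C/\varepsilon)$.

By the pigeonhole principle, some $s<\lceil2/\varepsilon\rceil$ satisfies $e(t_{s+1})-e(t_s)\le\varepsilon J/2$. Fix this $s$ and write $t,A,M$ for $t_s,A_s,M_s$. Let $U=U_t$, and let $Y$ be the $n\times M$ array formed by the next $M$ columns. Set

$$\nu_i=P_{Z_i|U},\qquad d_i=I(Z_i;Y\,|\,U),\qquad \kappa_i=I(Z_i;Z_{<i}\,|\,U).$$

Independence of the samples gives $\kappa_i\le I(Z_i;Z_{<i},U)=I(Z_i;U|Z_{<i})$. By the choice of $s$, the chain rule and (6),

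$$\sum_id_i\le\frac{\varepsilon J}2,\qquad \sum_i\kappa_i\le I(Z;U)\le tJ. \tag{7}$$

Given $U$, let $X$ be an $n\times M$ array with independent entries $X_{ij}\sim\nu_i$.

**Step 2: The replicas are close to $X$.** Order the entries row by row, and let $Y_{<ij}$ denote those preceding $Y_{ij}$. The triples $(Y_{ij},Y_{<ij},U)$ and $(Z_i,Y_{<ij},U)$ have the same law. Therefore $P_{Y_{ij}|U}=\nu_i$ and $I(Y_{ij};Y_{<ij}|U)\le d_i$. Apply Lemma 2 conditionally on $U$, followed by the inequalities of Pinsker and Jensen. We obtain a coupling with

$$\mathbb P(Y_{ij}\ne X_{ij})\le\sqrt{d_i/2}. \tag{8}$$

**Step 3: Shuffled datasets are close to $X$.** Given $U$, draw $Z^{(1)},\dots,Z^{(M)}$ independently from $P_{Z|U}$. Let $\sigma_1,\dots,\sigma_n$ be uniform permutations of $\{1,\dots,M\}$, independent of each other and of everything else. Put

$$V_{ij}=Z_i^{(\sigma_i(j))}.$$

Relabeling the $M$ copies, and adjusting all the $\sigma_i$ accordingly, preserves the joint law and leaves $V$ unchanged. So the law of $(U,V,Z^{(l)})$ does not depend on $l$. Averaging over $l$ shows that

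$$\text{given }(U,V),\ \ Z^{(1)}_i\text{ is distributed as a uniformly chosen entry of row }i\text{ of }V. \tag{9}$$

Fix $i$, and let $q_l$ be the conditional law of $Z_i^{(l)}$ given $(U,Z^{(l)}_{<i})$. Given $U$, the $q_l$ are i.i.d. with mean $\nu_i$. Also, $\mathbb E D(q_l\|\nu_i)=\kappa_i$.

Let $\mathcal F_{ij}$ be generated by $U$, all the $Z^{(l)}_{<i}$, the permutations $\sigma_1,\dots,\sigma_{i-1}$, and the pairs $(\sigma_i(j'),V_{ij'})$ for $j'<j$. The law of $V_{ij}$ given $\mathcal F_{ij}$ is the average of $q_l$ over the $m=M-j+1$ indices not yet used in row $i$. This index set depends only on $\sigma_i$, so it is independent of $(U,q_1,\dots,q_M)$.

Apply Lemmas 1 and 2 conditionally on $U$, and then Jensen's inequality. Since $\sum_{m\le M}m^{-1/2}\le2\sqrt M$ and $M\ge2AG$, we obtain a coupling with

$$\frac1M\sum_j\mathbb P(V_{ij}\ne X_{ij})\le\sqrt{\kappa_i}\Big(\frac1{\sqrt A}+\sqrt{\frac{2G}M}\Big)\le2\sqrt{\frac{\kappa_i}A}. \tag{10}$$

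**Step 4: Gluing.** Draw $(U,X)$. Given these, draw $Y$ and $V$ from the couplings of Steps 2 and 3. Then, with fresh independent randomness, draw

$$\tilde W\sim P_{W|U,Y},\qquad \tilde Z\sim P_{Z^{(1)}|U,V}.$$

We have $\tilde Z\sim P_Z$ and $\tilde W\sim P_W$. The surrogate is the kernel $P_{\tilde W|\tilde Z}$. By data processing and (6),

$$I(\tilde W;\tilde Z)\le I(\tilde W;U,Y)\le(t+M)J\le T(\varepsilon)J.$$

Let $f$ be measurable with values in $[0,1]$. Each pair $(\tilde W,Y_{ij})$ has law $P_{WZ_i}$, so

$$\mathbb Ef(W,Z_i)=\frac1M\sum_j\mathbb Ef(\tilde W,Y_{ij}).$$

Given $(U,V)$, the variables $\tilde Z$ and $\tilde W$ are independent. Hence (9) gives

$$\mathbb Ef(\tilde W,\tilde Z_i)=\frac1M\sum_j\mathbb Ef(\tilde W,V_{ij}).$$

Subtracting and using (8) and (10), we find $\Delta_i\le\sqrt{d_i/2}+2\sqrt{\kappa_i/A}$. Minkowski's inequality and (7) now give

$$\Big(\sum_i\Delta_i^2\Big)^{1/2}\le\frac{\sqrt{\varepsilon J}}2+2\sqrt{\frac{tJ}A}=\sqrt{\varepsilon J}.\qquad∎$$

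## Appendix B. Proof of Theorem 3 and the Lower Bounds in Theorems 2 and 4

Suppose an event $E$ has probability at most $p$ under $P_{\tilde W}\otimes P_Z$. Binary data processing and the Cauchy–Schwarz inequality give, respectively,

$$I(\tilde W;Z)\ge\mathbb P(E)\log\frac1p-\log2,\qquad 1+\chi^2(\tilde W;Z)\ge\frac{\mathbb P(E)^2}p. \tag{11}$$

We also use the following fact on finite alphabets. If $P(w|z)\le L\pi(w)$ for some probability vector π, then

$$e^{I(W;Z)}\le1+\chi^2(W;Z)=\mathbb E\frac{P(W|Z)}{P(W)}\le L\,\mathbb E\frac{\pi(W)}{P(W)}\le L. \tag{12}$$

**Lemma 3 (From a graph to a learning problem).** *Suppose a tripartite graph with parts of size $N$ has $\tau N^3$ triangles and needs at least $\rho N^2$ deletions to become triangle-free. Then there is a finite problem with $n=2$ and $\alpha=\beta=\frac12$ such that:*

*(a) Some empirical risk minimizer $W$ satisfies $e^{I(W;Z_i)}\le1+\chi^2(W;Z_i)\le144/\rho$ for $i=1,2$.*

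*(b) Every algorithm with $\mathbb E\hat L_\alpha(\tilde W)\le\mathbb E\hat L_\alpha(W)+\rho/288$ satisfies*

$$I(\tilde W;Z)\ge\frac\rho{24}\log\frac\rho{6\tau}-\log2,\qquad 1+\chi^2(\tilde W;Z)\ge\frac{\rho^3}{3456\,\tau}.$$

*Proof.* Call the parts $\mathcal W,\mathcal X,\mathcal Y$. The hypothesis space is $\mathcal W$. The target sample is uniform on $\mathcal X$ and the source sample is uniform on $\mathcal Y$.

A maximal family of edge-disjoint triangles has at least $\rho N^2/3$ members, since deleting its edges destroys all triangles. At most $\rho N/6$ vertices of $\mathcal W$ lie in more than $6\tau N^2/\rho$ triangles. Delete all edges at these vertices. Each of them belongs to at most $N$ members of the family, so a family $\mathcal T$ of at least $\rho N^2/6$ edge-disjoint triangles survives. Every fixed $w$ now forms a triangle with the two samples with probability at most $p=6\tau/\rho$.

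For $z\in\mathcal X\cup\mathcal Y$, let $b(w,z)=0$ if $w$ and $z$ are adjacent, and $b(w,z)=1$ otherwise. For a kernel $P(w|x,y)$, put

$$r(w,x)=\sum_yP(w|x,y),\qquad r(w,y)=\sum_xP(w|x,y).$$

Thus $r(\cdot,z)/N$ is the law of the output given that one sample equals $z$. Let $\lambda=\rho/48$, and let $W$ be an algorithm that minimizes

$$\sum_{w,z}\Big(b(w,z)\,r(w,z)+\frac\lambda2\,r(w,z)^2\Big).$$

Fix $r$ at this minimizer, and set $u=b+\lambda r$ and $\ell=u/3$.

The derivative of the objective with respect to $P(w|x,y)$ is $u(w,x)+u(w,y)$. By first-order optimality, $P(\cdot|x,y)$ is supported on the minimizers of this sum. So $W$ is an empirical risk minimizer for $\ell$.

The average of $u(w,x)+u(w,y)$ over $w$ is at most $2+2\lambda\le3$. Consequently $u(w,z)\le3$ whenever $r(w,z)>0$, while $u(w,z)\le1$ otherwise. Hence $\ell$ takes values in $[0,1]$ and $r\le3/\lambda=144/\rho$. Part (a) follows from (12) with π uniform.

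The triangles in $\mathcal T$ are edge-disjoint and $b$ vanishes on their edges, so

$$\sum_{(w,x,y)\in\mathcal T}\big(u(w,x)+u(w,y)\big)\le\lambda\sum_{w,z}r(w,z)=2\lambda N^2=\frac{\rho N^2}{24}.$$

At most $\rho N^2/12$ of the summands exceed $\frac12$. Therefore at least $\rho N^2/12$ distinct adjacent pairs $(x,y)$ satisfy $\min_w(u(w,x)+u(w,y))\le\frac12$.

On such a pair, any $w$ that does not complete a triangle has $u(w,x)+u(w,y)\ge1$. Its empirical risk exceeds the minimum by at least $1/12$. An algorithm as in (b) must therefore complete a triangle with probability at least $\rho/12-12\cdot\rho/288=\rho/24$. Part (b) follows from (11), its first inequality being trivial if $p\ge1$. ∎

**Proof of Theorem 3 and the lower bound in Theorem 2.** The proof of Corollary 2 gives $K_2\le2T_2$.

For the other inequality, suppose that (4) holds with some $K$ for all finite problems with $n=2$ and $\alpha=\beta=\frac12$. Take the problem of Lemma 3 with $\rho=\varepsilon^{1/3}$. Put $k=\varepsilon^{-1/2}$ and $B=2\log(144/\rho)+\frac14$. Use $W$ to bound $F_{\rm ind}(k)$, and note that $v=\frac12$. A minimizer $\tilde W$ for $F_{\rm G}(Kk)$ then satisfies

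$$\big(\mathbb E\hat L_\alpha(\tilde W)-\mathbb E\hat L_\alpha(W)\big)+\frac{I(\tilde W;Z)}{Kk}\le\sqrt\varepsilon\,B.$$

Both terms on the left are nonnegative. For small ε, the right side is at most $\rho/288$, so Lemma 3(b) applies and

$$KB\ge I(\tilde W;Z)\ge\frac\rho{24}\log\frac1\tau-\frac\rho{24}\log\frac6\rho-\log2.$$

For small ε we also have $\rho/(24B)\ge\sqrt\varepsilon$, and the two subtracted terms sum to at most $B$. Thus $K\ge\sqrt\varepsilon\log(1/\tau)-1$. Taking the infimum of τ over the admissible graphs proves Theorem 3, and with it the lower bound in Theorem 2. ∎

**Proof of the lower bound in Theorem 4.** Apply Lemma 3 with $\rho=144\varepsilon$. By (a), $\chi^2(W;Z_i)\le1/\varepsilon$. If $\Delta_1+\Delta_2\le\varepsilon$, the expected empirical risks differ by at most $\varepsilon/2=\rho/288$. By (b), $1+\chi^2(\tilde W;Z)\ge864\varepsilon^3/\tau$. Take the infimum of τ. ∎

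## Appendix C. Proof of the Upper Bounds in Theorems 2 and 4

We first record the standard weighted form of the removal lemma. Give each part of a finite tripartite graph a probability measure. Weight each edge and each triangle by the product of its vertex weights.

**Lemma 4.** *If the triangles have total weight less than $\delta(\rho)$, then some set of edges of total weight at most $3\rho$ meets every triangle.*

*Proof.* Suppose first that the weights are positive rationals with common denominator $N$. Replace each vertex of weight $p$ by $pN$ copies. The resulting graph can be made triangle-free by fewer than $\rho N^2$ deletions. Select an original edge if at least a third of its copies were deleted. The selected edges have weight at most $3\rho$. By the union bound, a triangle with no selected edge would have a surviving copy, which is impossible. General weights follow by approximation, because the hypothesis is strict and there are finitely many edge sets. ∎

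Now let $n=2$, with finite alphabets. Write $\pi=P_W$ and $r_i=dP_{WZ_i}/d(\pi\otimes P_{Z_i})$.

**Lemma 5.** *Let $L\ge1$ and $0<\eta\le1$. Suppose that $\mathbb P(r_i(W,Z_i)>L)\le\eta$ for $i=1,2$, and put $\delta_0=\delta(\eta^3/(12L))$. Then some algorithm $\tilde W$ satisfies*

$$\Delta_1+\Delta_2\le8\eta,\qquad e^{I(\tilde W;Z)}\le1+\chi^2(\tilde W;Z)\le1/\delta_0.$$

*Proof.* Let $\mathcal K$ be the compact convex set of kernels with $\tilde P(w|z)\le\pi(w)/\delta_0$. By (12), each of them satisfies the information bounds. By the minimax theorem, it suffices to find, for any $f_1,f_2$ with values in $[0,1]$, a kernel in $\mathcal K$ with

$$\sum_i\mathbb Ef_i(\tilde W,Z_i)\ge\sum_i\mathbb Ef_i(W,Z_i)-8\eta. \tag{13}$$

Round $f_i$ down to a multiple of η. The result $g_i$ takes at most $2/\eta$ values. Put $g(w,z)=g_1(w,z_1)+g_2(w,z_2)$, and let $\phi(z)$ be the largest $s$ with $\pi\{w:g(w,z)\ge s\}\ge\delta_0$. Then $\pi\{w:g(w,z)>\phi(z)\}<\delta_0$.

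Given $z$, draw $\tilde W$ from π conditioned on $\{g(\cdot,z)\ge\phi(z)\}$. This kernel lies in $\mathcal K$, and the left side of (13) is at least $\mathbb E\phi(Z)$.

For each pair of values $(s_1,s_2)$, form a tripartite graph with vertex weights $\pi,P_{Z_1},P_{Z_2}$ as follows:

- join $w$ to $z_i$ if $g_i(w,z_i)=s_i$ and $r_i(w,z_i)\le L$;
- join $z_1$ to $z_2$ if $s_1+s_2>\phi(z_1,z_2)$.

Every triangle has $g>\phi$, so the triangles have total weight less than $\delta_0$. By Lemma 4, they are all met by a set of edges of weight at most $\eta^3/(4L)$. Under the law of $(W,Z_1,Z_2)$, each edge has probability at most $L$ times its weight. For edges $z_1z_2$, this uses the independence of the inputs. So $(W,Z_1,Z_2)$ is a triangle of this graph with probability at most $\eta^3/4$.

Sum over the at most $4/\eta^2$ graphs and add the two events $r_i>L$. This gives $\mathbb P(g(W,Z)>\phi(Z))\le3\eta$. Since $g\le2$ and $\phi\ge0$,

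$$\sum_i\mathbb Ef_i(W,Z_i)\le2\eta+\mathbb E\phi(Z)+6\eta,$$

which proves (13). ∎

**Proof of the upper bound in Theorem 4.** We have $\mathbb E\,r_i(W,Z_i)=1+\chi^2(W;Z_i)\le2/\varepsilon$. By Markov's inequality, Lemma 5 applies with $\eta=\varepsilon/8$ and $L=16/\varepsilon^2$. For these values, $\eta^3/(12L)\ge10^{-5}\varepsilon^5$. ∎

**Proof of the upper bound in Theorem 2.** Let $c_0$ be a small absolute constant. There are three cases.

*Case $J\ge2/\varepsilon$.* Here $\Delta_1^2+\Delta_2^2\le2\le\varepsilon J$ for every algorithm, so a constant output suffices.

*Case $c_0\varepsilon\le J<2/\varepsilon$.* Take $\eta=\sqrt{\varepsilon J}/8$ and $L=e^{1+J/\eta}$. The second inequality in (5) gives $\mathbb P(r_i>L)\le\eta$. Since $\eta\ge c\varepsilon$ and $J/\eta\le12/\varepsilon$, we have $\eta^3/(12L)\ge e^{-C/\varepsilon}$. Lemma 5 yields an ε-surrogate with

$$I(\tilde W;Z)\le\log\frac1{\delta(e^{-C/\varepsilon})}\le\frac J{c_0\varepsilon}\log\frac1{\delta(e^{-C/\varepsilon})}.$$

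*Case $J<c_0\varepsilon$.* Take norms under $\pi\otimes P_{Z_i}$. Let $\Pi$ be the orthogonal projection onto the functions that have mean zero in each of their two variables. It has norm at most $4$ on both $L^1$ and $L^\infty$, and it fixes $r_i-1$. Put

$$h_i=\Pi\big[(r_i-1)\mathbf 1\{|r_i-1|\le1/8\}\big].$$

Then $|h_i|\le\frac12$. Since $\psi(r)\ge c\min\{|r-1|,(r-1)^2\}$, both $\|h_i\|_2^2$ and $\|r_i-1-h_i\|_1$ are at most $C\,I(W;Z_i)$.

The formula $\tilde P(w|z)=\pi(w)\big(1+h_1(w,z_1)+h_2(w,z_2)\big)$ defines a kernel with output law π and pair densities $1+h_i$. It satisfies

$$I(\tilde W;Z)\le\chi^2(\tilde W;Z)=\|h_1\|_2^2+\|h_2\|_2^2\le CJ.$$

Moreover $\Delta_1^2+\Delta_2^2\le C^2J^2\le\varepsilon J$ when $c_0$ is small enough. ∎

## Appendix D. Proof of Proposition 1

Fix an integer $m\ge4n^2/\gamma$. Let $d\to\infty$ with $n,m,T$ fixed, and put $\eta=d^{-1/3}$.

An instance is $z=(b,x_1,\dots,x_m)$. The tag $b$ is uniform on $\{1,\dots,m\}$, the $x_l$ are standard Gaussian vectors in $\mathbb R^d$, and all are independent. A hypothesis consists of a set $A$ of at most $n$ tags and a vector $w_{\{b,l\}}\in\mathbb R^d$ for each pair of tags in $A$. The loss is zero if

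$$b\in A\quad\text{and}\quad\|x_l-w_{\{b,l\}}\|^2\le d\big(\tfrac12+\eta\big)\ \text{ for all }l\in A\setminus\{b\},$$

and it is one otherwise. Every hypothesis has population risk at least $1-n/m$.

Write $Z_i=(b_i,x_{i,1},\dots,x_{i,m})$. If the tags are distinct, the algorithm $W$ outputs $A=\{b_1,\dots,b_n\}$ and

$$w_{\{b_i,b_j\}}=\tfrac12\big(x_{i,b_j}+x_{j,b_i}\big).$$

Otherwise it outputs $A=\emptyset$. Conditioning on all the tags gives

$$I(W;Z_i)\le\log m+\tfrac12(n-1)d\log2,$$

so $J=O(d)$.

Let $\mathcal G$ be the event that the tags are distinct and that $\frac14\|x_{i,b_j}-x_{j,b_i}\|^2$ is within $\eta d$ of $d/2$ for all $i\ne j$. By Chebyshev's inequality, $\mathbb P(\mathcal G^c)\le n^2/m+o(1)$. On $\mathcal G$, the algorithm has zero empirical risk. Hence $\operatorname{gen}(W)\ge1-\gamma$ for large $d$.

Now let $I(\tilde W;Z)\le TJ$. Let $E$ be the event that $\mathcal G$ holds and $\tilde W$ has zero loss on two samples $i\ne j$. On $E$, the parallelogram identity gives

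$$\Big\|\tfrac12\big(x_{i,b_j}+x_{j,b_i}\big)-\tilde w_{\{b_i,b_j\}}\Big\|^2\le2\eta d.$$

Given the tags, the midpoint has law $\mathcal N(0,I_d/2)$. Multiplying its maximal density by the volume of a ball of radius $\sqrt{2\eta d}$ gives at most $(4e\eta)^{d/2}$. So $E$ has probability at most $n^2(4e\eta)^{d/2}$ under $P_{\tilde W}\otimes P_Z$. By (11), $\mathbb P(E)=O(1/\log d)$.

Outside $E\cup\mathcal G^c$, the empirical risk of $\tilde W$ is at least $1-1/n$. Therefore $\operatorname{gen}(\tilde W)\le1/n+n^2/m+o(1)\le1/n+\gamma$ for large $d$, uniformly over such $\tilde W$. ∎
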